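\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Error Bound for the Randomized Tensor Train SVD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The randomized TT-SVD of Huber, Schneider and Wolf returns, with high probability, a quasi-best approximation in the tensor train (TT) format. The known proof rests on a deviation bound for the randomized matrix SVD, and through it on Gaussian concentration and on estimates for the smallest singular value of a Gaussian matrix. We give a short self-contained proof that needs none of these. The squared error is bounded by a weighted sum of ratios of two $\chi^2$ variables, and Markov's inequality is applied once. The error factor is the original one. The failure probability is smaller and does not depend on the order of the tensor.
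\end{abstract}

\section{Introduction}

Low rank formats make it possible to compute with tensors whose entries are far too many to store. Among the most widely used is the tensor train format of Oseledets \cite{ose}, in which a quasi-best approximation of a tensor of order $d$ is found by $d-1$ successive singular value decompositions (SVDs). Huber, Schneider and Wolf \cite{hsw} replaced each of these by a Gaussian sketch and an orthogonalization. Their main result \cite[Theorem 2]{hsw} says that this costs only an explicit factor $\eta$ in the error bound, with probability at least $(1-\delta)^{d-1}$ for an explicit $\delta$.

Most of the work behind that result lies in a matrix theorem of Halko, Martinsson and Tropp \cite{hmt}, which is invoked in every step. The purpose of this paper is to prove the tensor result directly. We expand the error in the columns of $d-1$ fixed residual matrices. The sketch amplifies each column by a scalar factor whose law is known exactly: its square is, up to scaling, Hotelling's $T^2$ \cite{hot}. A single moment of this factor then controls all columns of all steps at once. We derive the law as well, so that beyond basic linear algebra and Gaussian vectors we use only the inequalities of Jensen, Markov and Stirling.

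The argument also removes the exponent $d-1$ from the probability, a refinement that was suggested in \cite[Section 5.3]{hsw} on numerical grounds. The closest earlier arguments are a moment bound for matrices by Yang \cite{yang} and the analysis of randomized TT rounding by Cazeaux, Dupuy and Figueroa Justiniano \cite{cdf}.

The rest of this section fixes notation, and section \ref{sec:tt} recalls the tensor train format. Section \ref{sec:mat} treats the sketch of one matrix. Section \ref{sec:ten} states the algorithm and proves the error bound. In section \ref{sec:rel} the proof is compared with earlier ones, and section \ref{sec:con} concludes.

\subsection{Tensors, Matricizations and Contractions}

Throughout, $d\ge2$, $x\in\R^{n_1\times\dots\times n_d}$ and $m_k:=n_1\cdots n_k$. The norm $\|\cdot\|$ is the Euclidean norm of the entries, so for matrices it is the Frobenius norm. The symbol $\circ$ contracts the last mode of one tensor with the first mode of the next. Multi-indices are ordered lexicographically.

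\begin{definition}[Matricization]
For $1\le k\le d$ the $k$-th matricization of $x$ is the matrix $X_k$ with $m_k$ rows and entries
\[
X_k[(i_1,\dots,i_k),(i_{k+1},\dots,i_d)]:=x[i_1,\dots,i_d].
\]
For a matrix $A$ with rows indexed by $(i_1,\dots,i_{k+1})$ we define $A^\flat$ by moving the last of these indices to the columns,
\[
A^\flat[(i_1,\dots,i_k),(i_{k+1},j)]:=A[(i_1,\dots,i_{k+1}),j].
\]
\end{definition}

In particular $X_d$ is a single column. The map $A\mapsto A^\flat$ is linear and preserves the norm, and comparing entries gives
\begin{equation}\label{eq:flat}
X_{k+1}^\flat=X_k,\qquad (AV)^\flat=A^\flat\,(I_{n_{k+1}}\otimes V).
\end{equation}

\section{Tensor Train Format}\label{sec:tt}

We need very little about the format and refer to \cite{ose,hsw} for background.

\begin{definition}[Tensor Train Format]
A TT representation of $x$ is a factorization $x=W_1\circ\dots\circ W_d$ in which $W_1$ and $W_d$ are matrices and the other components have order three. The TT-rank of $x$ is the tuple $(\operatorname{rank}X_1,\dots,\operatorname{rank}X_{d-1})$.
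\end{definition}

The entries of the TT-rank are also the smallest possible dimensions of the contracted modes \cite{ose}. For a tuple $\mathbf r=(r_1,\dots,r_{d-1})$ of positive integers, the best approximation error is
\[
\varepsilon_{\mathbf r}(x):=\min_{\text{TT-rank}(y)\preceq\mathbf r}\|x-y\|,
\]
where $\preceq$ is meant entry-wise. The minimum is attained because the rank conditions define a closed set.

\section{Randomized SVD for higher order tensors}

This section contains the whole proof. The first part describes how a sketch acts on a single column of a matrix. The second part adds up the columns over all steps of the algorithm. A random matrix or vector is called Gaussian if its entries are independent and standard normal.

\subsection{Randomized approximation of matrices}\label{sec:mat}

Let $A\in\R^{m\times n}$ and $G\in\R^{s\times m}$. Let $U$ be a matrix with orthonormal columns such that $H:=GU$ has full column rank, and write $H^\dagger=(H^TH)^{-1}H^T$. As in the work of Sarl\'os \cite{sar}, we fit the columns of $A$ in the range of $U$ by least squares on the sketch $GA$. The fit is $LGA$ with $L:=UH^\dagger$.

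Put $E:=(I-UU^T)A$. Since $(I-LG)U=0$, we have $(I-LG)A=E-UH^\dagger GE$. The two terms are orthogonal because $U^TE=0$, and so
\begin{equation}\label{eq:fit}
\|(I-LG)A\|^2=\|E\|^2+\|(GU)^\dagger GE\|^2 .
\end{equation}

The last term is a sum over the columns of $E$, and the next proposition describes one summand. We write $\chi_n$ for the length of a Gaussian vector in $\R^n$. Integration in polar coordinates gives
\begin{equation}\label{eq:chi}
\E\chi_n^a=2^{a/2}\,\Gamma\Big(\frac{n+a}2\Big)\Big/\,\Gamma\Big(\frac n2\Big),\qquad a>-n .
\end{equation}
The law below is due to Hotelling \cite{hot}, and its derivation by a rotation is classical, see Anderson \cite[Section 5.2]{and}.

\begin{proposition}\label{prop:col}
Let $r,p\ge1$ and let $G\in\R^{(r+p)\times m}$ be Gaussian. Fix $U\in\R^{m\times r}$ with orthonormal columns and a unit vector $v$ with $U^Tv=0$. Then $\xi:=\|(GU)^\dagger Gv\|$ has the law of $\chi_r/\chi_{p+1}$, with independent numerator and denominator. For all real $0<q\le p$,
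\begin{equation}\label{eq:mom}
\E\xi^q\le\Big(\frac{e(r+q)}p\Big)^{q/2}.
\end{equation}
\end{proposition}

\begin{proof}
As $(U,v)$ has orthonormal columns, $H=GU$ and $Gv$ are independent and Gaussian. Given $H$, the vector $H^\dagger Gv$ is centered normal with covariance $(H^TH)^{-1}$. Hence $\xi^2$ has the law of $z^T(H^TH)^{-1}z$, where $z\in\R^r$ is Gaussian and independent of $H$.

Now condition on $z$. The law of $H$ is invariant under orthogonal maps from the right, so we may replace $z$ by $\|z\|$ times the last unit vector. Thus $\xi^2$ has the law of $\|z\|^2\,(H^TH)^{-1}[r,r]$. If $R$ is the triangular factor in the QR decomposition of $H$, then $(H^TH)^{-1}[r,r]=R[r,r]^{-2}$. Here $|R[r,r]|$ is the distance of the last column of $H$ from the span of the others. That span is independent of the last column and almost surely has codimension $p+1$, so the distance has the law of $\chi_{p+1}$. This proves the first claim.

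For the numerator, Jensen's inequality and \eqref{eq:chi} give
\[
(\E\chi_r^q)^{1+2/q}\le\E\chi_r^{q+2}=(r+q)\,\E\chi_r^q ,
\]
that is $\E\chi_r^q\le(r+q)^{q/2}$. For the denominator, \eqref{eq:chi} and Stirling's bound $\Gamma(a)\ge\sqrt{2\pi}\,a^{a-1/2}e^{-a}$, valid for $a>0$, give
\[
\E\chi_{p+1}^{-p}=\frac{2^{-p/2}\sqrt\pi}{\Gamma(\frac{p+1}2)}
\le\sqrt{\frac e2}\,\Big(\frac e{p+1}\Big)^{p/2}\le\Big(\frac ep\Big)^{p/2},
\]
where the last step uses $(1+1/p)^p\ge2>e/2$. By Jensen's inequality $\E\chi_{p+1}^{-q}\le(e/p)^{q/2}$. The product of the two bounds is \eqref{eq:mom}.
\end{proof}

\subsection{Randomized TT-SVD}\label{sec:ten}

The algorithm splits off one mode at a time, starting with the last. Listing 1 is \cite[Listing 2]{hsw} written with matrices, and our step $k$ is step $j=k+1$ there.

\medskip
\noindent\begin{minipage}{\textwidth}
\textbf{Listing 1: Randomized TT-SVD}
\begin{tabbing}
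\quad\=\qquad\=\kill
\>Input: $x$, ranks $\mathbf r$, oversampling $p$. Output: $W_1,\dots,W_d$.\\
\>Set $C_d:=X_d$.\\
\>For $k=d-1,\dots,1$:\\
\>\>Set $B_k:=C_{k+1}^\flat$ and draw a Gaussian $G_k\in\R^{(r_k+p)\times m_k}$.\\
\>\>Factorize $G_kB_k=R_kQ_k$ with $Q_kQ_k^T=I$.\\
\>\>Set $W_{k+1}[j,i,j']:=Q_k[j,(i,j')]$ and $C_k:=B_kQ_k^T$.\\
\>Set $W_1:=C_1$.
\end{tabbing}
\end{minipage}
\medskip

For $W_d$ the index $j'$ takes only one value and is dropped. Any factorization of the stated form is allowed, so rank deficient sketches need no separate treatment. The result is $\tilde x:=W_1\circ\dots\circ W_d$, denoted $\hat P_{2,\dots,d}(x)$ in \cite{hsw}.

The matrices $B_k$ depend on the earlier steps. The following deterministic bound eliminates them in favour of the fixed matrices $X_k$. Its first half is the usual error splitting of the TT-SVD \cite{ose,hsw}.

\begin{proposition}\label{prop:det}
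For every realization of the $G_k$ and all matrices $L_k\in\R^{m_k\times(r_k+p)}$,
\[
\|x-\tilde x\|^2\le\sum_{k=1}^{d-1}\|(I-L_kG_k)X_k\|^2 .
\]
\end{proposition}

\begin{proof}
Let $T_k$ be $W_1\circ\dots\circ W_k$, written as a matrix with $m_k$ rows. Then $T_1=C_1$ and $T_{k+1}^\flat=T_kQ_k$, so
\[
(C_{k+1}-T_{k+1})^\flat=B_k(I-Q_k^TQ_k)+(C_k-T_k)Q_k .
\]
The terms on the right are orthogonal. Taking squared norms and summing over $k$ gives
\[
\|x-\tilde x\|^2=\|C_d-T_d\|^2=\sum_{k=1}^{d-1}\|B_k(I-Q_k^TQ_k)\|^2 .
\]

Next, $B_k=X_kV_k$ for a matrix $V_k$ with orthonormal columns: by \eqref{eq:flat} we can take $V_{d-1}=I$ and $V_{k-1}=I_{n_k}\otimes(V_kQ_k^T)$. The rows of $L_kG_kB_k=L_kR_kQ_k$ lie in the row space of $Q_k$, onto which $Q_k^TQ_k$ projects orthogonally. Therefore
\[
\|B_k(I-Q_k^TQ_k)\|\le\|(I-L_kG_k)B_k\|\le\|(I-L_kG_k)X_k\| . \qedhere
\]
\end{proof}

We can now prove the error bound.

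\begin{theorem}[Error bound]\label{thm}
Let $p\ge2$, $r:=\max_k r_k$ and $u,t\ge1$, and put
\[
\eta:=1+t\sqrt{\frac{12r}p}+ut\,\frac{e\sqrt{r+p}}{p+1}.
\]
With probability at least $1-\max(t^{-p},e^{-u^2/2})$, the result of listing 1 satisfies
\begin{equation}\label{eq:main}
\|x-\tilde x\|\le\sqrt{d-1}\;\eta\;\varepsilon_{\mathbf r}(x).
\end{equation}
\end{theorem}

\begin{proof}
Let $y$ attain $\varepsilon_{\mathbf r}(x)$. Its matricization $Y_k$ has rank at most $r_k$, so we can fix a matrix $U_k$ with $\min(r_k,m_k)$ orthonormal columns whose range contains that of $Y_k$. The matrices
\[
E_k:=(I-U_kU_k^T)X_k=(I-U_kU_k^T)(X_k-Y_k)
\]
are deterministic, and $w:=\sum_k\|E_k\|^2\le(d-1)\,\varepsilon_{\mathbf r}(x)^2$. Almost surely every $G_kU_k$ has full column rank. Proposition \ref{prop:det} with $L_k=U_k(G_kU_k)^\dagger$ and the identity \eqref{eq:fit} then give
\begin{equation}\label{eq:sum}
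\|x-\tilde x\|^2\le w+\sum_{k=1}^{d-1}\|(G_kU_k)^\dagger G_kE_k\|^2 .
\end{equation}

If $w=0$, the right-hand side vanishes and we are done. Otherwise let $v_{kj}$ be the non-zero columns of $E_k$. The right-hand side of \eqref{eq:sum} equals $w(1+Z)$, where
\[
Z:=\sum_{k,j}\frac{\|v_{kj}\|^2}{w}\,\xi_{kj}^2,\qquad
\xi_{kj}:=\frac{\|(G_kU_k)^\dagger G_kv_{kj}\|}{\|v_{kj}\|}.
\]
If $E_k\ne0$, then $U_k$ is not square and hence has $r_k$ columns. So proposition \ref{prop:col}, with $r_k\le r$ in place of $r$, applies to every $\xi_{kj}$.

Choose $q:=\min(p,u^2+1)$. The weights in $Z$ are deterministic and sum to one, and $q\ge2$. Jensen's inequality therefore yields
\begin{equation}\label{eq:Z}
\E Z^{q/2}\le\sum_{k,j}\frac{\|v_{kj}\|^2}{w}\,\E\xi_{kj}^q\le\Big(\frac{e(r+q)}p\Big)^{q/2}.
\end{equation}
On the other hand, $\sqrt{12}\ge e$ and $r,u\ge1$ imply
\[
\frac{(\eta-1)^2}{e^2t^2}\ge\Big(\sqrt{\frac rp}+\frac u{\sqrt{p+1}}\Big)^2
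\ge\frac rp+\frac{u^2+2}{p+1}\ge\frac rp+\frac{q+1}{p+1}\ge\frac{r+q}p ,
\]
where the last two steps use $q\le u^2+1$ and $q\le p$. By Markov's inequality,
\[
\mathbb P\big(Z>(\eta-1)^2\big)\le\frac{\E Z^{q/2}}{(\eta-1)^q}\le t^{-q}e^{-q/2}.
\]
This is at most $t^{-p}$ if $q=p$, and at most $e^{-u^2/2}$ if $q=u^2+1$. Outside this event $\|x-\tilde x\|^2\le w\,(1+(\eta-1)^2)\le w\eta^2$, which gives \eqref{eq:main}.
\end{proof}

Theorem 2 of \cite{hsw} asserts \eqref{eq:main}, with the same $\eta$, for $p\ge4$ and with probability at least $(1-\delta)^{d-1}$, where $\delta=5t^{-p}+2e^{-u^2/2}$. It is meaningful for $\delta\le1$, and then
\[
1-\max(t^{-p},e^{-u^2/2})\ge1-\delta\ge(1-\delta)^{d-1}.
\]
Theorem \ref{thm} thus contains it in full. The case $w=0$ shows in addition that tensors of TT-rank at most $\mathbf r$ are recovered almost surely.

Note that the proof uses only the law of each single $G_k$. The matrices of different steps may depend on each other in any way. For example, they may all be submatrices of one Gaussian matrix.

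\section{Relation to Earlier Proofs}\label{sec:rel}

Huber, Schneider and Wolf \cite{hsw} split the error as in the first half of proposition \ref{prop:det}. They apply the Frobenius norm deviation bound of \cite[Theorem 10.7]{hmt} to each $B_k$, conditionally on the earlier steps. They then return to $X_k$ by the monotonicity of singular values under projections, and use the Eckart--Young theorem. The deviation bound itself combines four results:
\begin{enumerate}
\item a structural error bound in the basis of singular vectors,
\item concentration for Lipschitz functions of a Gaussian matrix,
\item a tail bound for the spectral norm of a Gaussian pseudoinverse, which Chen and Dongarra \cite{cd} derive from the Wishart eigenvalue density,
\item a tail bound for the Frobenius norm of that pseudoinverse.
\end{enumerate}
In the present proof the first is replaced by the identity \eqref{eq:fit}. The second and third are not needed, and neither are singular values or the conditioning on earlier steps. The fourth is proved in \cite{hmt} from moments of inverse $\chi^2$ variables and Markov's inequality. We borrow that method, but apply it to the error itself. Our entire probabilistic argument is thus comparable to the proof of the fourth item alone. Tropp and Webber \cite{tw} have streamlined the matrix theory, but they too estimate the Gaussian factor and the pseudoinverse by separate random matrix lemmas.

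For matrices, Yang \cite[Lemma 3.2]{yang} also bounds the error by a convex combination of identically distributed terms. That lemma starts from the structural bound of \cite{hmt} and controls moments of the error up to the fourth. Each term is estimated by two further uses of convexity, which for large $q$ would lead to the order $rq/p$ inside the bracket of \eqref{eq:Z}. The factor $\eta$ requires the order $(r+q)/p$. The exact law supplies it, and this is what makes the second and third items unnecessary. Exact laws for least squares with Gaussian sketches are familiar in statistics, see Ahfock, Astle and Richardson \cite{aar}.

For tensors, Che and Wei \cite{cw} and Kressner, Vandereycken and Voorhaar \cite{kvv} analyze Gaussian sketching in the TT format by reduction to matrix results. Bounds in expectation are the easier part of this theory. Here $\E\xi_{kj}^2=r_k/(p-1)$ turns \eqref{eq:sum} into the familiar estimate
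\[
\E\|x-\tilde x\|^2\le(d-1)\Big(1+\frac r{p-1}\Big)\varepsilon_{\mathbf r}(x)^2 .
\]
By itself this gives a failure probability of order $t^{-2}$ only. Cazeaux, Dupuy and Figueroa Justiniano \cite[Section 7.5]{cdf} treat structured sketches. They already use target subspaces determined by the input alone, and observe that dependence between the steps is then harmless. Proposition \ref{prop:det} expresses the same idea. They combine the steps by a union bound, whereas the average in \eqref{eq:Z} keeps the order out of the probability.

\section{Conclusions and Outlook}\label{sec:con}

The error bound for the randomized TT-SVD follows from the theorem of Pythagoras and one moment of $\chi_r/\chi_{p+1}$. This proof keeps the original error factor, allows $p\ge2$ and dependent sketches, and gives a failure probability that is independent of the order.

The matrix bound of \cite{hmt} is finer in one respect: its term in $u$ multiplies only the singular value $\sigma_{r+1}$ rather than the whole Frobenius tail. That refinement is not part of the tensor theorem of \cite{hsw}, and we do not recover it. Finally, proposition \ref{prop:det} and the identity \eqref{eq:fit} do not depend on the law of the sketches. For other random tensors, such as the low rank ones that connect the algorithm to alternating least squares in \cite{hsw}, the argument would go through once $GU$ has full column rank and a substitute for the moment bound \eqref{eq:mom} is available.

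\end{document}
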